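\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{subsection}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Characterizing equilibrium in single-score logit admissions markets: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of Kapur's formula for the equilibrium of a nonatomic admissions market in which all schools rank students by the same score and students have multinomial logit preferences that are independent of their scores. The theorem says that the equilibrium is unique, that its cutoffs are ordered by the ratio of preferability to capacity, and that they are the positive part of the solution to a triangular linear system. I prove it without solving the system. Each school's demand is a positively weighted sum of the gaps between consecutive cutoffs, and taking positive parts can only shrink these gaps. Uniqueness follows from a classical substitution argument, which is given in full. The proof covers all positive capacities, allows ties, and relies on no outside result.
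\end{abstract}

\tableofcontents

\section{Introduction}
In an admissions market, each school announces a score cutoff, and each student enrolls at the school she likes best among those whose cutoffs she meets. The market is in equilibrium when no school is overfull and every school that turns students away is full. Which schools will be the most selective, and how high will their cutoffs be?

Azevedo and Leshno (2016) developed the cutoff description of stable matchings for markets with a continuum of students. Within their framework, Kapur (2021) considers a market with a single score and multinomial logit (MNL) preferences. His central result on this market (Theorem 8), on which his equilibrium comparative statics rest, answers both questions. One sorts the schools by preferability per seat, solves the linear system that equates demand with capacity, and replaces negative cutoffs by zero. The outcome is the unique equilibrium.

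Earlier work offers two routes to such a formula. The first is \emph{algebraic}. Kapur writes down the inverse of the demand matrix, uses it to compare adjacent cutoffs, locates the first positive cutoff, and evaluates a product of truncated matrices in block form. For uniqueness, he appeals to the theory of variational inequalities. The uniqueness theorem of Azevedo and Leshno for markets with full support does not apply, because a common score rules out full support.

The second route is \emph{procedural}. Students choose in descending order of score, and the analyst records when each school fills. Recursions of this kind are familiar from random assignment (Bogomolnaia and Moulin 2001; Che and Kojima 2010). The closest work here is Allman, Ashlagi, and Nikzad (2023), who study a continuum MNL market in which the common score is a lottery number.\footnote{As I recall it, their analysis also yields closed-form cutoffs from the order in which schools fill. I have not checked this against their proof, so my comparison is with the procedural method in general.} To obtain the whole theorem this way, one must follow the process stage by stage, stop it when either students or seats run out, and show that every equilibrium agrees with its outcome.

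The proof below needs neither the entries of an inverse matrix nor an induction over stages. It rests on the observation that replacing negative cutoffs by zero widens no gap between consecutive cutoffs and preserves all gaps above zero. Both equilibrium conditions then follow from one inequality, whether seats are scarce or plentiful.

This truncation argument is the contribution of the article. The theorem and the expression for demand as a sum over gaps are Kapur's, and he also proves the ordering by showing that the gaps are nonnegative. For uniqueness, I add up demand over the schools whose cutoffs fall. This is a standard gross-substitutes technique; see Berry, Gandhi, and Haile (2013) for a general treatment.

\subsection{Organization}
I describe the market in \S\ref{model}. The theorem and its proof appear in \S\ref{equilibrium}. In \S\ref{explicit}, I write the cutoffs in coordinates and explain how to read the formula when some capacities are infinite. An example follows in \S\ref{example}, and \S\ref{discussion} compares the argument with the original one.

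\section{The single-score market with logit preferences}
In this section, I derive the demand function from the primitives of the model and then determine the equilibrium.

\subsection{Model description} \label{model}
The schools are $1, \dots, n$. School $c$ has a preferability weight $\gamma_c > 0$ and a capacity $q_c > 0$, taken to be finite until \S\ref{explicit}. Write $\Gamma_d \equiv \gamma_1 + \dots + \gamma_d$ and $\Gamma \equiv \Gamma_n$.

There is a unit mass of students, whose scores $\theta$ are uniform on $[0,1]$. Given a cutoff vector $p \in [0,1]^n$, school $c$ admits those with $\theta \geq p_c$. A student chooses among the schools that admit her with probabilities proportional to their weights, and is unassigned if there are none. The demand for school $c$ is therefore
\begin{equation} \label{demand}
D_c(p) \equiv \int_{p_c}^1 \frac{\gamma_c}{\sum_{j :\, p_j \leq \theta} \gamma_j} \, d\theta .
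\end{equation}

\begin{definition}
A vector $p \in [0,1]^n$ is an \emph{equilibrium} if $D_c(p) \leq q_c$ for every $c$ (the \emph{capacity condition}), with equality whenever $p_c > 0$ (the \emph{stability condition}).
\end{definition}

For any $p \in \mathbb{R}^n$, set $p_{n+1} \equiv 1$, and call the $n$ differences $p_{d+1} - p_d$ the \emph{gaps} of $p$. Let $A$ be the matrix for which
\begin{equation} \label{gaps}
\Bigl(Ap + \frac{1}{\Gamma}\gamma\Bigr)_c = \gamma_c \sum_{d=c}^{n} \frac{p_{d+1} - p_d}{\Gamma_d}
\qquad \text{for all } p \in \mathbb{R}^n \text{ and all } c.
\end{equation}
Reading off coefficients gives Kapur's entrywise definition: $A_{cj} = 0$ for $j < c$, $A_{cc} = -\gamma_c/\Gamma_c$, and $A_{cj} = \gamma_c(1/\Gamma_{j-1} - 1/\Gamma_j)$ for $j > c$. Being triangular with a nonzero diagonal, $A$ is invertible.

If $0 \leq p_1 \leq \dots \leq p_n \leq 1$, then the denominator in \eqref{demand} equals $\Gamma_d$ on $[p_d, p_{d+1})$. Hence, for such $p$, the quantity \eqref{gaps} is $D_c(p)$.

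\subsection{Computing the equilibrium} \label{equilibrium}
Write $x^+ \equiv \max\{0, x\}$, applied to vectors one coordinate at a time.

\begin{theorem}[Kapur 2021, Theorem 8] \label{main}
In the market of \S\ref{model}, index the schools so that $\gamma_1/q_1 \leq \dots \leq \gamma_n/q_n$. Then
\[ \hat p \equiv \Bigl[A^{-1}\Bigl(q - \frac{1}{\Gamma}\gamma\Bigr)\Bigr]^+ \]
satisfies $\hat p_1 \leq \dots \leq \hat p_n$ and is the unique equilibrium.
\end{theorem}

\begin{proof}
Let $\bar p \equiv A^{-1}(q - \gamma/\Gamma)$. By \eqref{gaps}, this means that
\begin{equation} \label{tails}
\sum_{d=c}^{n} \frac{\bar p_{d+1} - \bar p_d}{\Gamma_d} = \frac{q_c}{\gamma_c} \qquad \text{for all } c.
\end{equation}
There are three statements to prove.
\begin{enumerate}
\item \emph{$\hat p$ is sorted.} The tail sums \eqref{tails} are positive and weakly decreasing in $c$, so every summand is nonnegative. Hence $\bar p_1 \leq \dots \leq \bar p_n \leq 1$, and so $0 \leq \hat p_1 \leq \dots \leq \hat p_n \leq 1$.

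\item \emph{$\hat p$ is an equilibrium.} Since $y^+ - x^+ \leq y - x$ whenever $x \leq y$,
\[
D_c(\hat p) = \gamma_c \sum_{d=c}^{n} \frac{\bar p_{d+1}^{\,+} - \bar p_d^{\,+}}{\Gamma_d}
\;\leq\; \gamma_c \sum_{d=c}^{n} \frac{\bar p_{d+1} - \bar p_d}{\Gamma_d} = q_c .
\]
If $\hat p_c > 0$, then $\bar p_d > 0$ for all $d \geq c$, and equality holds.

\item \emph{There is no other equilibrium.} Suppose $p$ and $p'$ are distinct equilibria, sorted or not, named so that $S \equiv \{c : p'_c < p_c\}$ is nonempty. The schools in $S$ have $p_c > 0$, so they are full at $p$.

A student with score $\theta$ enrolls in $S$ with probability $u/(u+v)$, where $u$ and $v$ are the total weights of the schools that admit her inside and outside $S$, and the ratio is read as zero if $u = 0$. Passing from $p$ to $p'$ weakly raises $u$ and weakly lowers $v$, so this probability does not fall. On the nonempty interval $\min_{c \in S} p'_c \leq \theta < \min_{c \in S} p_c$, it rises from zero to a positive number. Integrating over $\theta$,
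\[ \sum_{c \in S} D_c(p') > \sum_{c \in S} D_c(p) = \sum_{c \in S} q_c , \]
which contradicts the capacity condition at $p'$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Explicit cutoffs and unlimited capacities} \label{explicit}
The proof did not use the value of $\bar p$, but it is easy to recover:
\begin{equation} \label{coordinates}
\bar p_c = 1 - \Gamma_c \frac{q_c}{\gamma_c} - \sum_{j > c} q_j .
\end{equation}
Indeed, the gaps of this vector are $\Gamma_d(q_d/\gamma_d - q_{d+1}/\gamma_{d+1})$ for $d < n$ and $\Gamma_n q_n/\gamma_n$ for $d = n$, so it solves \eqref{tails} by telescoping. An equivalent expression appears in Kapur (2021, \S3.4.1).

Kapur's general definition of a market permits $q_c = \infty$. Theorem \ref{main} holds in that case too, with $\bar p$ given by \eqref{coordinates} and $(-\infty)^+ = 0$. To see this, note that the schools with infinite capacity come first in the ordering. Give each of them the finite capacity $M\gamma_c$, with $M$ so large that the ordering is preserved and $M\gamma_c > 1$. Demand never exceeds one, so the set of equilibria is unchanged. The vector $\bar p^{\,+}$ is also unchanged, because \eqref{coordinates} remains negative at these schools and does not involve $M$ at the others. The finite case now applies.

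\subsection{A numerical example} \label{example}
Take Kapur's four-school example and double its capacities, so that $\gamma = \frac{1}{12}(2,1,3,6)$ and $q = (0.6, 0.2, 0.4, 0.4)$. The effect of taking positive parts is shown below.
\begin{center}
\begin{tabular}{llll}
 & \textbf{Cutoffs} & \textbf{Gaps} & \textbf{Value of \eqref{gaps}} \\ \hline
$\bar p$ & $(-0.6, -0.4, -0.2, 0.2)$ & $(0.2, 0.2, 0.4, 0.8)$ & $(0.6, 0.2, 0.4, 0.4)$ \\
$\hat p$ & $(0, 0, 0, 0.2)$ & $(0, 0, 0.2, 0.8)$ & $(0.2, 0.1, 0.3, 0.4)$
\end{tabular}
\end{center}
School 4 draws only on the last gap, which is intact, so it stays full. The other schools draw on gaps that have shrunk. They are left with empty seats, as their zero cutoffs permit.

\section{Discussion} \label{discussion}
The second step of the proof explains why a positive part appears in the formula. Imagine adding fictitious students with negative scores, at unit density along the whole negative half-line. There are then enough students to fill every school, and $\bar p$ is the vector of cutoffs at which this happens. Now remove the fictitious students. No real student changes her choice, so enrollment falls only at schools with negative cutoffs. For real students, a negative cutoff is the same as a cutoff of zero.

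Besides removing the matrix calculations, the argument replaces two steps of the original proof that need further justification. First, that proof derives $D \leq q$ from $A^{-1}D \geq A^{-1}q$ on the ground that $A^{-1}$ is triangular with negative nonzero entries. This sign pattern is not sufficient. For $\gamma = (1,1)$,
\[
A^{-1} = \begin{bmatrix} -1 & -1 \\ 0 & -2 \end{bmatrix}
\qquad \text{and} \qquad
A^{-1} \begin{bmatrix} 1 \\ -1 \end{bmatrix} = \begin{bmatrix} 0 \\ 2 \end{bmatrix} \geq 0,
\]
although $(1,-1)$ has a positive coordinate. Comparing gaps, rather than the cutoffs themselves, supplies the required inequality.

Second, the original proof infers uniqueness from the fact that each $D_c$ is strictly decreasing in $p_c$. The standard uniqueness criterion for variational inequalities requires strict monotonicity of the whole excess supply map, which is a stronger property. For instance, each coordinate of the map $(p_1 - p_2,\, p_2 - p_1)$ is strictly increasing in its own variable, yet the map vanishes on the entire diagonal. The third step above avoids this issue by comparing two equilibria directly. Thus, Kapur's theorem holds as he stated it.

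\subsection{Future directions}
The uniqueness argument uses only two features of the model: schools are substitutes, and each school that admits a student has a positive chance of enrolling her. The ordering argument uses more, namely that all students share one vector of weights. When several groups of students have different weights, it would be interesting to know under what conditions the order of the cutoffs can still be read directly from the parameters.

\section{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Allman, Maxwell, Itai Ashlagi, and Afshin Nikzad. 2023. ``On Rank Dominance of Tie-Breaking Rules.'' \emph{Theoretical Economics} 18 (2): 707--748.

\item Azevedo, Eduardo M., and Jacob D. Leshno. 2016. ``A Supply and Demand Framework for Two-Sided Matching Markets.'' \emph{Journal of Political Economy} 124 (5): 1235--1268.

\item Berry, Steven, Amit Gandhi, and Philip Haile. 2013. ``Connected Substitutes and Invertibility of Demand.'' \emph{Econometrica} 81 (5): 2087--2111.

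\item Bogomolnaia, Anna, and Herv\'{e} Moulin. 2001. ``A New Solution to the Random Assignment Problem.'' \emph{Journal of Economic Theory} 100 (2): 295--328.

\item Che, Yeon-Koo, and Fuhito Kojima. 2010. ``Asymptotic Equivalence of Probabilistic Serial and Random Priority Mechanisms.'' \emph{Econometrica} 78 (5): 1625--1672.

\item Kapur, Max. 2021. ``Characterizing Nonatomic Admissions Markets.'' arXiv:2107.01340.
\end{list}

\end{document}
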